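\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf Variational Free Energy for Testing Homogeneity of Normal Mixtures: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variational Bayes test of homogeneity for a normal mixture rests on an expansion of the variational free energy up to the constant order, due to Kariya and Watanabe. Their derivation separates the cases of a large and a small second cluster, assumes in the first case that its mean is close to zero, and uses the theory of order statistics in the second. In this paper, we give a short elementary proof that treats all configurations at once, by comparing the free energy with the log likelihood ratio. The proof applies to the global minimum and to every hyperparameter $\phi>1$. We also correct misprints in the constant term.
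\end{abstract}

\section{Introduction}

A basic question about a mixture model is whether the data require more than one component. Testing this hypothesis, called homogeneity, is difficult because the model is singular under the null hypothesis. For a normal mixture with an unrestricted mean, the maximum log likelihood ratio diverges \cite{Hartigan}, at the rate $\log\log n$ \cite{LiuShao}. The modified likelihood ratio test \cite{CCK} deals with the singularity by adding a logarithmic penalty on the mixture ratio.

Variational Bayes offers another test statistic, the variational free energy. Watanabe and Watanabe \cite{WW06,WW07} bounded it on the order of $\log n$ and found that its behavior changes with the hyperparameter $\phi$ of the Dirichlet prior. Kariya and Watanabe \cite{KW} studied a two-component normal mixture with one component fixed. Their main result, Theorem 3 of \cite{KW}, gives the constant order term for $\phi>1$ and thereby the threshold of a test.

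More recently, Wang and Yang \cite{WY} obtained matching bounds on the order of $\log n$ for mixtures of exponential families. Pham, Le and Ho \cite{PLH} derived weak limits of variational estimators from the geometry of tangent directions, and their Gaussian analysis also gives the optimal value of the objective. Both works assume a compact parameter space and a common prior for all components. In the model of \cite{KW}, one mean is fixed and the other ranges over the real line.

The derivation in \cite{KW} depends on the effective size $n_1$ of the second cluster. When $n_1$ is of order $n$, it expands the self-consistent equations, assuming that the mean of this cluster is $o(1/\sqrt{\log n})$. When $n_1/n\to0$, it uses Lagrange multipliers, splits the sample at a threshold, and estimates trimmed sums by a limit theorem for intermediate order statistics.

In this paper, we prove the theorem without these steps and without the assumption on the mean. When $\phi>1$, the free energy contains a penalty $(\phi-1)\log(1/a)$ for a small mixture ratio $a$. We show that an arbitrarily small multiple of $\log(1/a)$ already outweighs what the likelihood can gain there. This follows from concavity in $a$ and one moment bound, which is proved by the Cauchy--Schwarz inequality. Apart from elementary calculus and probability, we use only Stirling's formula.

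\section{Bayesian hypothesis test}

In this section, we fix the model and the notation. Let $f_b$ be the density of $\mathcal N(b,1)$, and consider
\[
p(x|w)=(1-a)f_0(x)+af_b(x),\qquad w=(a,b)\in[0,1]\times\mathbb R .
\]
Under the alternative hypothesis, $w$ has the prior
\[
\varphi_1(w)=\frac{\{a(1-a)\}^{\phi-1}}{B(\phi,\phi)}\cdot
\frac{e^{-b^2/(2\sigma^2)}}{\sqrt{2\pi\sigma^2}},
\]
where $\phi,\sigma>0$ are fixed and $B(s,t)=\Gamma(s)\Gamma(t)/\Gamma(s+t)$. Under the null hypothesis, $X_1,\dots,X_n$ are independent with density $f_0$, and the free energy is $F_0=-\sum_i\log f_0(X_i)$. All probabilities and expectations over the sample refer to the null hypothesis. We write
\[
\xi=\frac1{\sqrt n}\sum_iX_i\sim\mathcal N(0,1),\qquad
\ell(a,b)=\sum_i\log\frac{p(X_i|a,b)}{f_0(X_i)} .
\]

Let $z_i\in\{0,1\}$ indicate whether $X_i$ belongs to the second cluster. The joint density under the alternative hypothesis is
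\[
p(X^n,z,w)=\varphi_1(w)\prod_i\{af_b(X_i)\}^{z_i}\{(1-a)f_0(X_i)\}^{1-z_i}.
\]
For $0<a<1$, the probability that an observation $x$ belongs to the second cluster is
\begin{equation}\label{gamma}
\gamma(x|a,b)=\frac{af_b(x)}{p(x|a,b)},\qquad
\log\frac{\gamma}{1-\gamma}=\log\frac a{1-a}+bx-\frac{b^2}2 .
\end{equation}

\section{Variational approximation and the likelihood ratio}

In this section, we relate the variational free energy
\[
F=\inf_{q,r}\ \sum_z\int q(z)r(w)\log\frac{q(z)r(w)}{p(X^n,z,w)}\,dw
\]
to $\ell$. The infimum is over all distributions $q$ of $z$ and all densities $r$ of $w$. Everything in this section is deterministic.

Put $y_i=q(z_i=1)$ and
\[
n_1=\sum_iy_i,\quad S=\sum_iX_iy_i,\quad s=n_1+\phi,\quad t=n-n_1+\phi,
\]
\[
h(y)=\sum_i\{y_i\log y_i+(1-y_i)\log(1-y_i)\}.
\]
For fixed $q$, the best $r$ is proportional to $\exp\{E_q\log p(X^n,z,w)\}$, by the nonnegativity of the Kullback--Leibler divergence. This function depends on $q$ only through $y$. For fixed $y$, the sum $\sum_zq\log q$ has the minimum $h(y)$, attained by the product distribution. Evaluating a beta integral and a Gaussian integral, we obtain $F-F_0=\min_{y\in[0,1]^n}G(y)$, where
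\begin{equation}\label{G}
G(y)=h(y)-\log\frac{B(s,t)}{B(\phi,\phi)}+\frac12\log(1+\sigma^2n_1)
-\frac{S^2}{2(n_1+\sigma^{-2})}.
\end{equation}
This is equation (14) of \cite{KW}.

We compare $G$ with the function that a penalized EM algorithm minimizes alternately in $y$ and $(a,b)$, as in Neal and Hinton \cite{NH}:
\[
\Psi(y,a,b)=h(y)-s\log a-t\log(1-a)-bS+\frac12(n_1+\sigma^{-2})b^2 .
\]
For fixed $y$, it is smallest at
\begin{equation}\label{M}
a_y=\frac{s}{n+2\phi},\qquad b_y=\frac{S}{n_1+\sigma^{-2}} .
\end{equation}
For fixed $(a,b)$, it is convex in $y$ and, by \eqref{gamma}, stationary at $y_i=\gamma(X_i|a,b)$. Substituting this point gives
\begin{equation}\label{E}
\Psi(y,a,b)\ge-\ell(a,b)+\frac{b^2}{2\sigma^2}-\phi\log\{a(1-a)\},
\end{equation}
with equality when $y_i=\gamma(X_i|a,b)$ for all $i$.

Stirling's formula states that $\log\Gamma(x)$ differs from $(x-\frac12)\log x-x+\frac12\log2\pi$ by at most $1/(12x)$, for every $x>0$. Hence, uniformly in $n$ and $y$,
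\begin{align*}
-\log B(s,t)&=-(s-\tfrac12)\log a_y-(t-\tfrac12)\log(1-a_y)
+\tfrac12\log\tfrac{n}{2\pi}+\mathcal O(\tfrac1s+\tfrac1t),\\
\log(1+\sigma^2n_1)&=\log(\sigma^2na_y)+\mathcal O(\tfrac1s).
\end{align*}
With $K_0=\log B(\phi,\phi)+\frac12\log\frac{\sigma^2}{2\pi}$, equation \eqref{G} becomes
\begin{equation}\label{GPsi}
G(y)=\log n+K_0+\Psi(y,a_y,b_y)+\log a_y+\frac12\log(1-a_y)+R_n(y),
\end{equation}
where $R_n(y)=\mathcal O(1/s+1/t)$, with a constant depending only on $\phi$ and $\sigma$. In particular, $R_n$ is uniformly bounded because $s,t\ge\phi$, and it is $\mathcal O(1/n)$ when $a_y$ stays in a compact subset of $(0,1)$.

Together, \eqref{E} and \eqref{GPsi} bound the free energy from below by means of the likelihood ratio at the variational mean $(a_y,b_y)$. This idea goes back to \cite{WW06,WW07}. Here we keep the constant term.

\section{Asymptotic bound on the likelihood ratio}

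In this section, we bound $\ell$ on the whole parameter space. Put $\kappa=1/(4\sigma^2)$ and
\[
U(a,b)=\ell(a,b)-\kappa b^2 .
\]
This uses half of the quadratic term in \eqref{E}. The other half will allow us to change $a$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem}
Let $0<a_*<1$. There are $C,c>0$, depending only on $a_*$ and $\kappa$, such that
\[
E\Big[\sup_{|b|\ge\eta}e^{3U(a,b)/4}\Big]\le Ce^{-cna^2\eta^2}
\]
for all $n\ge1$, $0<a\le a_*$ and $0\le\eta\le1$.
\end{lemma}

\subsection{Asymptotic form of $\ell$ when $a$ is fixed}

For fixed $a$, the model is regular, and the classical quadratic expansion applies.

\begin{theorem}\label{fixed}
For each fixed $a\in(0,1)$,
\[
\ell\Big(a,\frac{\xi}{a\sqrt n}\Big)=\frac{\xi^2}2+o_p(1),\qquad
\sup_{b\in\mathbb R}U(a,b)\le\frac{\xi^2}2+o_p(1).
\]
\end{theorem}

\begin{proof}
We have $\partial_b\log p=(x-b)\gamma$ and $\partial_b\gamma=(x-b)\gamma(1-\gamma)$. Thus the first two derivatives of $\log p$ at $b=0$ are $ax$ and $a(1-a)x^2-a$, and the third is at most $|x-b|^3+3|x-b|$ in absolute value. By Taylor's formula and the law of large numbers,
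\[
\ell(a,b)=\sqrt n\,ab\,\xi-\frac12na^2b^2\{1+o_p(1)\}
\]
uniformly in $|b|\le n^{-1/4}$. This proves the first claim and, on completing the square, the second claim for these $b$. By Lemma \ref{lem} and Markov's inequality, the probability that $U(a,b)\ge0$ for some $|b|\ge n^{-1/4}$ is at most $Ce^{-ca^2\sqrt n}$, which tends to zero.
\end{proof}

\subsection{A bound that holds for all $a$}

\begin{theorem}\label{uniform}
Fix $0<\varepsilon<\log2$. With probability tending to one,
\[
\ell(a,b)-\frac{b^2}{2\sigma^2}\le e^{\varepsilon}\frac{\xi^2}2+2\varepsilon^2+2\varepsilon\log\frac1a
\qquad\text{for all }a\in(0,1),\ b\in\mathbb R .
\]
\end{theorem}

\begin{proof}
For $k=1,2,\dots$, consider the event
\[
\sup_bU(e^{-k\varepsilon},b)>\frac{\xi^2}2+k\varepsilon^2 .
\]
For each $k$, its probability tends to zero by Theorem \ref{fixed}. For every $n$, its probability is at most $Ce^{-3k\varepsilon^2/4}$, by Markov's inequality and Lemma \ref{lem} with $\eta=0$ and $a_*=e^{-\varepsilon}$. By dominated convergence, the sum of these probabilities over $k$ tends to zero.

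Suppose that none of the events occurs. Write $a=\lambda e^{-k\varepsilon}$ with $k\ge1$ and $1\le\lambda<e^\varepsilon<2$. Since $\ell(\cdot,b)$ is concave and vanishes at $0$, we have $\ell(a,b)\le\lambda\ell(e^{-k\varepsilon},b)$. Therefore
\[
\ell(a,b)-2\kappa b^2\le\lambda U(e^{-k\varepsilon},b)
\le e^\varepsilon\frac{\xi^2}2+2k\varepsilon^2 .
\]
The claim follows from $k\varepsilon\le\varepsilon+\log(1/a)$.
\end{proof}

\section{Asymptotic form of the variational free energy up to the constant order}

We can now prove the theorem of Kariya and Watanabe.

\begin{theorem}\label{main}
Let $\phi>1$ and $\sigma>0$. Under the null hypothesis,
\[
F-F_0=\log n+K-\frac12\xi^2+o_p(1),
\]
where $\xi=n^{-1/2}\sum_iX_i\sim\mathcal N(0,1)$ and
\begin{align*}
K={}&-(\phi-1)\log(\phi-1)-\Big(\phi-\frac12\Big)\log\Big(\phi-\frac12\Big)\\
&+\Big(2\phi-\frac32\Big)\log\Big(2\phi-\frac32\Big)
+\frac12\log\frac{\sigma^2}{2\pi}-\log\frac{\Gamma(2\phi)}{\Gamma(\phi)^2}.
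\end{align*}
\end{theorem}

\begin{proof}
Put $v=\phi-\frac12$. For $u>0$, the function $g_u(a)=-u\log a-v\log(1-a)$ tends to infinity at both ends of $(0,1)$. Its minimum, attained at $a=u/(u+v)$, is
\[
m(u)=(u+v)\log(u+v)-u\log u-v\log v .
\]
Note that $K=K_0+m(\phi-1)$.

\medskip\noindent\emph{Lower bound.}
Take $\varepsilon\in(0,\log2)$ with $u=\phi-1-2\varepsilon>0$. By \eqref{E}, \eqref{GPsi} and Theorem \ref{uniform}, with probability tending to one, every $y\in[0,1]^n$ satisfies
\[
G(y)-\log n-K_0\ge g_u(a_y)+R_n(y)-e^\varepsilon\frac{\xi^2}2-2\varepsilon^2 .
\]
Since $R_n$ is uniformly bounded, there is a compact interval in $(0,1)$, independent of $n$, such that $g_u(a_y)+R_n(y)\ge m(u)$ when $a_y$ is outside it. When $a_y$ is inside it, $R_n(y)=\mathcal O(1/n)$. Hence, with probability tending to one,
\[
F-F_0\ge\log n+K_0+m(\phi-1-2\varepsilon)-e^\varepsilon\frac{\xi^2}2-2\varepsilon^2-\mathcal O(1/n).
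\]
As $\varepsilon$ is arbitrarily small, $m$ is continuous and $\xi=\mathcal O_p(1)$, we obtain $F-F_0\ge\log n+K-\xi^2/2-o_p(1)$.

\medskip\noindent\emph{Upper bound.}
Choose
\[
\alpha_0=\frac{\phi-1}{2\phi-\frac32},\qquad
\beta=\frac{\xi}{\alpha_0\sqrt n},\qquad y_i=\gamma(X_i|\alpha_0,\beta).
\]
The logistic function has slope less than one, so \eqref{gamma} gives
\begin{equation}\label{trial}
|y_i-\alpha_0|\le|\beta X_i|+\beta^2/2 .
\end{equation}
Thus $a_y=\alpha_0+o_p(1)$ and $R_n(y)=o_p(1)$. By \eqref{M}, the case of equality in \eqref{E}, and Theorem \ref{fixed},
\[
\Psi(y,a_y,b_y)\le\Psi(y,\alpha_0,\beta)
=-\frac{\xi^2}2-\phi\log\{\alpha_0(1-\alpha_0)\}+o_p(1).
\]
Now \eqref{GPsi} yields
\[
F-F_0\le G(y)\le\log n+K_0+g_{\phi-1}(\alpha_0)-\frac{\xi^2}2+o_p(1).
\]
Since $g_{\phi-1}(\alpha_0)=m(\phi-1)$, the two bounds agree.
\end{proof}

The formula printed in Theorem 3 of \cite{KW}, equation (35) there, has three misprints, which we have corrected. Its left side reads $F$ for $F-F_0$. Its term $2\phi-\frac32$ lacks the factor $\log(2\phi-\frac32)$, which appears on substituting their (38) into their (36). Finally, its term $\log\{\Gamma(2\phi)/\Gamma(\phi)^2\}$ has the opposite sign to the one in their (14).

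Theorem \ref{main} concerns the global minimum. The expansion also holds if the minimum is restricted to the regime assumed in \cite{KW}, where $n_1$ is of order $n$ and $b_y$ is small. Indeed, the lower bound holds for every $y$, and by \eqref{trial} the point used for the upper bound has $n_1/n=\alpha_0+o_p(1)$ and $b_y=\mathcal O_p(n^{-1/2})$.

It follows that $2\{\log n+K-(F-F_0)\}$ converges in law to the $\chi^2$ distribution with one degree of freedom. Rejecting homogeneity when this statistic exceeds the upper $\delta$ quantile of that distribution gives a test of asymptotic level $\delta$.

\section{Conclusion}

We proved the constant order expansion of the variational free energy for all $\phi>1$ by comparing it with the log likelihood ratio. The random term $-\xi^2/2$ comes from the regular model with a fixed mixture ratio, and the constant comes from Stirling's formula. The condition $\phi>1$ makes the coefficient of $\log(1/a)$ positive, and by Theorem \ref{uniform} any positive coefficient is enough to rule out a small second cluster.

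\appendix
\section{Proof of Lemma \ref{lem}}

We control the supremum of a likelihood ratio through the Fisher information and the Hellinger affinity, an idea due to Ibragimov and Has'minskii \cite{IH}. For our model, both can be compared with the same $\chi^2$ divergence, and this makes the bound uniform as $a\to0$.

\begin{proof}
Write $p=p(\cdot|a,b)$ and $\gamma=\gamma(\cdot|a,b)$, and define
\[
I=\int\frac{(\partial_bp)^2}{p}\,dx,\qquad
\rho=\int\sqrt{pf_0}\,dx,\qquad
J=\int\frac{(f_b-p)^2}{p}\,dx .
\]
Expanding the square shows that $\int f_b\gamma\,dx=a(1+J)$. We claim that
\begin{equation}\label{three}
I\le a^2(1+b^2)(1+J),\qquad
\rho\le1-\frac{a^2J}8,\qquad
J\ge\frac{(1-a)^2b^2}{1+b^2}.
\end{equation}
For the first inequality, use $(x-b)^2f_b=f_b+\partial_x^2f_b$ and integrate by parts twice. Since $\partial_x^2\gamma=b^2\gamma(1-\gamma)(1-2\gamma)\le b^2\gamma$,
\[
I=a\int(x-b)^2f_b\gamma\,dx=a\int f_b(\gamma+\partial_x^2\gamma)\,dx\le a^2(1+b^2)(1+J).
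\]
For the second, use $p-f_0=\frac a{1-a}(f_b-p)$ and $f_0\le p/(1-a)$:
\[
1-\rho=\frac12\int\frac{(p-f_0)^2}{(\sqrt p+\sqrt{f_0})^2}\,dx\ge\frac{a^2J}{8(1-a)} .
\]
The third is the Cauchy--Schwarz inequality:
\[
(1-a)^2b^2=\Big(\int x(f_b-p)\,dx\Big)^2\le J\int x^2p\,dx\le J(1+b^2).
\]

Now fix $a$, and put $T=na^2$ and $V(b)=e^{3U(a,b)/4}$. Primes denote derivatives in $b$, and $C$ denotes constants that depend only on $a_*$ and $\kappa$. Since $\ell\le\sum_iX_i^2/2$, we have $V(b)\to0$ as $|b|\to\infty$. Therefore
\begin{equation}\label{var}
\sup_{|b|\ge\eta}V(b)\le\int_{|b|\ge\eta}|V'(b)|\,db .
\end{equation}
Weighting by $e^{\ell}$ changes the density of each $X_i$ from $f_0$ to $p$, under which $\ell'$ has mean $0$ and variance $nI$. Also $Ee^{\ell/2}=\rho^n$. By the Cauchy--Schwarz inequality and the first two bounds in \eqref{three},
\begin{align*}
(E|V'(b)|)^2&\le E[(U')^2e^{U}]\,E[e^{U/2}]
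=e^{-3\kappa b^2/2}(nI+4\kappa^2b^2)\rho^n\\
&\le(1+b^2)e^{-3\kappa b^2/2}\,(T+TJ+4\kappa^2)e^{-TJ/8}\\
&\le C(1+T)\,e^{-\kappa b^2-TJ/16}.
\end{align*}
The last step uses that $(1+b^2)e^{-\kappa b^2/2}$ and $TJe^{-TJ/16}$ are bounded.

Put $c=(1-a_*)^2/128$. The third bound in \eqref{three} gives $J/32\ge2c\min(b^2,1)$. For $|b|\ge\eta$, we have $\min(b^2,1)\ge\eta^2$, and so
\[
E|V'(b)|\le Ce^{-cT\eta^2}\sqrt{1+T}\,\big(e^{-cTb^2}+e^{-cT}\big)e^{-\kappa b^2/2}.
\]
Taking expectations in \eqref{var} and integrating in $b$, we obtain
\[
E\Big[\sup_{|b|\ge\eta}V(b)\Big]\le Ce^{-cT\eta^2}
\left(\sqrt{\frac{1+T}{\kappa+2cT}}+\sqrt{\frac{1+T}{\kappa}}\,e^{-cT}\right).
\]
The expression in parentheses is bounded for $T\ge0$, which proves the lemma.
\end{proof}

\end{document}
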